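# Minimal Size of Minimax Regression Forests: From Lower Bounds to Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression forest can attain minimax rates that no single tree attains, but the number of trees this requires has not been determined. For $s$-Hölder regression in dimension $d$ with $s>1$, the best known guarantees use $n^{2(s-1)/(2s+d)}$ trees, where $n$ is the sample size. We study the minimal number over all weighted forests of data-independent axis-parallel trees. For $1<s<d$ it is $\Theta(\log\log n)$. For $s=d$ it lies between two powers of $\log n$. For $s>d$ it is $n^{(s-d)/(3(2s+d))}$ up to a logarithmic factor. The upper bounds come from explicit forests, and the lower bounds allow arbitrary partitions, dependence and real weights. We also show that the previously known count is necessary for averages of i.i.d. trees, and that its square root is necessary for convex weights. Like a clustering ensemble, a forest is a weighted sum of degree-normalized co-association kernels, whose diversity can be designed.

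## 1. Introduction

A regression tree partitions the feature space and predicts the mean response in each cell. A forest combines many trees (Breiman, 2001). The benefit of combining is best understood for *purely random* forests, whose partitions are independent of the data. One tree attains the minimax rate $n^{-2s/(2s+d)}$ (Stone, 1982) for smoothness $s\le1$. Arlot and Genuer (2014) showed that a forest attains it for $s=2$ in dimension one. Mourtada et al. (2020) reached $s\le 2$ in all dimensions with Mondrian forests. Cattaneo et al. (2023) reached every $s$ by combining Mondrian forests with weights of both signs.

How many trees does this gain require? Arlot and Genuer made the dependence on forest size their main subject and derived sufficient sizes for particular partition laws. In the minimax results above, the sufficient size is of order $n^{2(s-1)/(2s+d)}$. To our knowledge, existing lower bounds concern a single tree or one fixed partition law. It has therefore remained open whether polynomially many trees are needed at all.

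We answer this question in a formulation like that of X. Zhang et al. (2025). They represent each base clustering by its degree-normalized co-association kernel $K^{(t)}$. They then bring a *finite* ensemble $K^{\mathbf w}=\sum_tw_tK^{(t)}$ close to its ideal limit by choosing weights under which diversity offsets individual bias. A regression tree applies exactly such a kernel to the responses. We let both the partitions and the signs of the weights vary, and ask how much bias $m$ kernels can cancel while $K^{\mathbf w}$ keeps a small Hilbert–Schmidt norm. Our contributions are:

- For $1<s<d$, we prove that $\Theta(\log\log n)$ trees are necessary and sufficient, and we give the full trade-off between size and risk.
- For $s\ge d$, we determine the polynomial exponent of the minimal size. It becomes positive exactly when $s>d$.
- We prove polynomial lower bounds for i.i.d. trees and for convex weights. Both are tight for $s\le2$.

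## 2. Preliminaries

### 2.1. Notations and General Assumptions

Fix $d\ge1$, $s>1$ and $b\ge1$, and let $k=\lceil s\rceil-1$. For a function $g$ on a cube, $\|g\|_s$ is the maximum of the sup norms of its partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$.

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$. The unknown density $p$ of $X$ on $[0,1]^d$ and the regression function $f(x)=\mathbb E[Y\mid X=x]$ satisfy
$$\|f\|_s\le1,\qquad \|p\|_s\le b,\qquad p\ge1/b,\qquad \operatorname{Var}(Y\mid X)\le1 .$$
Put $h=n^{-1/(2s+d)}$, so that the minimax rate is $h^{2s}=1/(nh^d)$.

Positive constants $c,C,\lambda_0$ depend only on $(s,d,b)$, and $c_\lambda$ may also depend on $\lambda$. We take $\lambda_0\ge2$ and $n$ larger than a constant. For $\ell\in\mathbb N^d$, where $0\in\mathbb N$, we write $|\ell|=\sum_j\ell_j$. The volume of a box is $|B|$, and $\|Z\|_{\mathbb P}=(\mathbb EZ^2)^{1/2}$.

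A *tree* is a finite partition of $[0,1]^d$ into axis-parallel boxes of positive volume. Let $\hat F(B)$ be the mean of the $Y_i$ with $X_i\in B$, or $0$ if there are none. A *forest of size $m$* is an estimator
$$\hat f(x)=\sum_{t=1}^m w_t\hat F(B_t(x)),$$
where $B_t(x)$ is the cell of tree $t$ that contains $x$ and $w_t\in\mathbb R$. The trees and weights are independent of the data and otherwise have any joint law.

As is common in this literature, we measure risk away from the boundary. With $Q=[\frac14,\frac34]^d$, let
$$\mathcal R(\hat f)=\sup\ \mathbb E\int_Q(\hat f-f)^2dx,$$
where the supremum is over the distributions above.

### 2.2. Co-Association Kernel

Let $\mathbf A$ be the $0/1$ matrix recording which sample points share a cell, and let $\mathbf D$ be its degree matrix. The fitted values of the tree are $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}\mathbf Y$. The matrix acting on $\mathbf Y$ is the normalized similarity matrix of X. Zhang et al. (2025). Its population counterpart under the uniform design is
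$$K^{(t)}(x,y)=\chi(B_t(x))\frac{\mathbf 1\{y\in B_t(x)\}}{|B_t(x)|},\qquad \chi(B)=1-(1-|B|)^n,$$
where $\chi$ accounts for empty cells. We set $K^{\mathbf w}=\sum_tw_tK^{(t)}$ and use the same symbol for a kernel and its integral operator.

## 3. Minimal Forest Size

**Key problem:** determine
$$m^*(n,\lambda)=\min\{m:\text{ some forest of size }m\text{ has }\mathcal R(\hat f)\le\lambda h^{2s}\}.$$
A fixed $\lambda$ corresponds to minimax optimality. The next three theorems cover all $s>1$.

**Theorem 3.1.** *Let $1<s<d$. For all $\lambda\ge\lambda_0$,*
$$c\log\Big(2+\frac{\log n}{\log\lambda}\Big)\le m^*(n,\lambda)\le C\log\Big(2+\frac{\log n}{\log\lambda}\Big).$$
*The upper bound is attained by deterministic dyadic trees with weights $\pm1$. Their mean squared error is at most $\lambda h^{2s}$ at every point of $[0,1]^d$.*

*Proof.* See Appendices A.1 and A.2. ∎

**Remark.** The minimax rate thus takes $\Theta(\log\log n)$ trees. For $s=2$ and $d=3$, the earlier count was $n^{2/7}$. No fixed number of trees is minimax, but for small $\delta$, coming within a factor $n^\delta$ takes only $\Theta(\log(1/\delta))$ trees. Since the upper bound is pointwise, the theorem also holds for the risk over the whole cube.

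**Theorem 3.2.** *Every forest of size $m$ satisfies $\mathcal R(\hat f)\ge c\,m^{-2}n^{-2/3}$. If $s>d$ and $\lambda\ge\lambda_0$, then*
$$c\lambda^{-1/2}\,n^{\frac{s-d}{3(2s+d)}}\le m^*(n,\lambda)\le C\,n^{\frac{s-d}{3(2s+d)}}(\log n)^{2d}.$$

*Proof.* See Appendices A.1 and A.2. ∎

**Remark.** For $d=1$ and $s=2$, the setting of Arlot and Genuer (2014), the exponent falls from $2/5$ to $1/15$. As $s\to\infty$ the earlier exponent tends to $1$, whereas the optimal one stays below $1/6$.

**Theorem 3.3.** *If $s=d$ and $\lambda\ge\lambda_0$, then*
$$c_\lambda\frac{\log n}{\log\log n}\le m^*(n,\lambda)\le C(\log n)^{d^2(d+2)}.$$

*Proof.* See Appendices A.1 and A.2. ∎

**Remark.** The critical case differs from both of its neighbours. We do not determine the power of the logarithm.

## 4. Key Factors in Forest Size

The bias–diversity identity of X. Zhang et al. (2025, Lemma A.6) is a form of the ambiguity decomposition of Krogh and Vedelsby (1995). It holds in any Hilbert space and for all real weights. In $L^2(Q)$ it reads
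$$\|K^{\mathbf w}f-f\|^2=\underbrace{\frac1m\sum_t\|mw_tK^{(t)}f-f\|^2}_{\text{Bias}}-\underbrace{\frac1m\sum_t\|mw_tK^{(t)}f-K^{\mathbf w}f\|^2}_{\text{Diversity}}.\tag{1}$$
For an average of i.i.d. trees, the expected Diversity is at most $1-1/m$ times the expected Bias. The next theorem gives the cost of this restriction, and of the weaker restriction to convex weights.

**Theorem 4.1.** *Fix $\lambda\ge\lambda_0$, let $n$ be large in terms of $\lambda$, and suppose $\mathcal R(\hat f)\le\lambda h^{2s}$.*

*(a) If the trees are i.i.d. and $w_t=1/m$, then $m\ge c_\lambda n^{2(s-1)/(2s+d)}$.*

*(b) If $w_t\ge0$ and $\sum_tw_t=1$, then $m\ge c_\lambda n^{(s-1)/(2s+d)}$.*

*For $s\le2$ both orders are attained.*

*Proof.* See Appendix A.3. ∎

**Remark 1 (Independence).** For $s\le 2$, no law of box partitions improves on the order of the Mondrian count, as long as the trees are drawn independently and averaged.

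**Remark 2 (Signs).** With convex weights, coordinating the trees can at best halve the exponent. The forests of Section 3 go further by subtracting trees.

## 5. Instantiation of Theorems 3.1–3.3

A *rule* is a finite real combination of partitions of $[0,1]$ into intervals. At a point $x$, it acts on a function $G(\alpha,\beta)$ by evaluating $G$ at the endpoints of the interval containing $x$ in each partition and combining the values. A tensor product of $d$ rules is a forest of grids, and its prediction is its action on $\hat F$. Every grid can be grown by recursive binary splits.

Let $E_l$ be the dyadic partition of mesh $2^{-l}$, with $E_l=0$ for $l<0$. Put
$$\Delta_l=E_l-E_{l-1},\qquad \Delta_\ell=\textstyle\bigotimes_j\Delta_{\ell_j},\qquad J=\lceil\log_2(1/h)\rceil .$$

### 5.1. The Forest for $s<d$

By telescoping, a box of indices of any size costs at most $2^d$ trees:
$$\sum_{\ell\in\mathbb N^d\cap\prod_j(l_j,l_j']}\Delta_\ell=\bigotimes_j(E_{l_j'}-E_{l_j}).\tag{2}$$
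We therefore cover the indices that matter by few boxes, using a Whitney decomposition centred at $J\mathbf 1$.

Let $\gamma=\min(s/d,1-s/d)$, fix an even integer $q\ge8s/\gamma$, and put $\Omega_i=J\mathbf 1+(-q2^i,q2^i]^d$. For $i\ge1$, the shell $\Omega_i\setminus\Omega_{i-1}$ is a disjoint union of at most $(2q)^d$ tiles
$$J\mathbf 1+\textstyle\prod_j\big(2^i(u_j-1),\,2^iu_j\big],\qquad u\in\mathbb Z^d.$$
Given $i_0\in\mathbb N$, keep the cube $\Omega_{i_0}$. In each shell with $i>i_0$, keep the tiles that meet $\mathbb N^d$ and have $\sum_ju_j\le-1$. **Forest I** is the sum of (2) over everything kept.

### 5.2. The Forest for $s\ge d$

In this range, some of the required $\Delta_\ell$ have too much variance. We imitate them with alternating sums of shifted coarser grids.

Let $a=2^{-l}$ and let $L$ be a positive integer multiple of $a$. Let $A_{a,L}$ be the average of the $L/a$ partitions with cut points $ia+L\mathbb Z$, for $0\le i<L/a$. Let $\varphi_1,\dots,\varphi_{k+1}$ be the Lagrange basis polynomials for the nodes $1,\dots,k+1$. Define
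$$T_{a,L}=\sum_{r=1}^{k+1}\varphi_r(a/L)A_{a,rL},\qquad \Delta_{l,0}=\Delta_l,\qquad \Delta_{l,\mu}=T_{a,2^\mu a}-T_{2a,2^\mu a}\quad(\mu\ge1).$$
For vectors $\ell$ and $\mu$, let $\Delta_{\ell,\mu}=\bigotimes_j\Delta_{\ell_j,\mu_j}$. It has at most $C2^{|\mu|}$ trees and total absolute weight at most $C$.

Put $\tau=\lceil d\log_2J\rceil$, $U=(d+2)\tau$ and
$$\Gamma=\{\ell\in\mathbb N^d:\ \max_j\ell_j>J+U,\ |\ell|\le sJ+\tau\}.$$
For each $\ell\in\Gamma$, choose $\mu=\mu(\ell)\in\mathbb N^d$ with
$$\mu_j\le(\ell_j-J-\tau)_+,\qquad |\mu|=\big\lceil(|\ell|-dJ+2\tau)_+/3\big\rceil.\tag{3}$$
Such a $\mu$ exists. The integer $\sigma=\sum_j(\ell_j-J-\tau)_+$ is at least $|\ell|-dJ-d\tau$ and at least $U-\tau$, so $3\sigma\ge|\ell|-dJ+2\tau$. **Forest II** is
$$\big(T_{2^{-J-U},\,2^{-J}}\big)^{\otimes d}+\sum_{\ell\in\Gamma}\Delta_{\ell,\mu(\ell)}.$$

## 6. Conclusion and Discussion

We have found the minimal size of a minimax purely random forest up to constants for $1<s<d$, and up to logarithmic factors for $s\ge d$. When $s<d$, the polynomial sizes in earlier work come from the way the trees are sampled and weighted.

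The results have limits. The logarithmic factors for $s\ge d$ are unresolved. The lower bounds do not cover oblique or data-dependent splits, or leaf values other than cell means. The constructions use knowledge of $s$, have constants that grow quickly with $d$, and have not been tested empirically. They also assume an $s$-smooth design density, one derivative more than Cattaneo et al. (2023) require. The lower bounds already hold for the uniform design.

# Appendix

## A. Overview of the Appendix

This section derives the theorems from six lemmas. Appendix B proves the lemmas, and Appendix C discusses related work.

### A.1. Upper Bounds in Theorems 3.1–3.3

Identify a box $B=\prod_j[\alpha_j,\beta_j]$ with the point $(\alpha,\beta)\in[0,1]^{2d}$. Let $\bar g(B)$ be the Lebesgue average of $g$ over $B$, and let $F(B)=\overline{fp}(B)/\bar p(B)$ be the population leaf mean. Put
$$\xi_B(X,Y)=\frac{\mathbf 1\{X\in B\}}{|B|}\cdot\frac{Y-F(B)}{\bar p(B)},$$
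which has mean zero.

**Lemma A.1.** *The functions $F$ and $1/\bar p$ extend to $[0,1]^{2d}$ with $\|\cdot\|_s\le C$. The extension of $F$ is symmetric in each pair $(\alpha_j,\beta_j)$, and $F(x,x)=f(x)$. Moreover,*
$$\|\hat F(B)-F(B)\|_{\mathbb P}\le\frac{C}{\sqrt{n|B|}},\qquad \Big\|\hat F(B)-F(B)-\frac1n\sum_i\xi_B(X_i,Y_i)\Big\|_{\mathbb P}\le\frac C{n|B|}.$$

**Lemma A.2.** *Let $\kappa(\ell)=\max\{\theta\cdot\ell:\theta\in[0,1]^d,\ \sum_j\theta_j=\min(s,d)\}$. At every $x\in[0,1]^d$, we have $|\Delta_\ell F|\le C2^{-\kappa(\ell)}$ and $f(x)=\sum_{\ell\in\mathbb N^d}\Delta_\ell F$.*

**Lemma A.3.** *Let $L_0\le1/(4k+4)$, and suppose that $2^{\mu_j-\ell_j}\le L_0$ whenever $\mu_j\ge1$. At every $x\in Q$,*
$$\|\Delta_{\ell,\mu}\hat F-\Delta_\ell F\|_{\mathbb P}\le C\Big(L_0^s+\sqrt{2^{|\ell|-3|\mu|}/n}+2^{|\ell|-|\mu|}/n\Big).$$
*Also, $|T_{a,L}^{\otimes d}F-E_l^{\otimes d}F|\le CL^s$ on $Q$ when $a=2^{-l}$ and $L\le1/(4k+4)$.*

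**Forest I: bias.** Let $\ell\in\mathbb N^d$ lie in a discarded tile of shell $i$. Put $v=\ell-J\mathbf 1$ and $S=\sum_jv_j$. Then $\|v\|_\infty\ge q2^{i-1}$ and $S\ge-d2^i\ge-2d\|v\|_\infty/q$.

Start from $\theta=(s/d)\mathbf 1$, add $\gamma$ at a largest coordinate of $v$, and subtract $\gamma$ at a smallest one. Since $\max v-\min v\ge\|v\|_\infty-|S|/d$, we get
$$\kappa(\ell)-sJ\ge\frac sdS+\gamma\|v\|_\infty-\frac\gamma d|S|\ge\Big(\gamma-\frac{4s}q\Big)\|v\|_\infty\ge\frac\gamma2\|v\|_\infty .$$
By Lemma A.2, the discarded terms total at most $C2^{-sJ}\sum_{v\in\mathbb Z^d}2^{-\gamma\|v\|_\infty/2}\le Ch^s$.

**Forest I: stochastic error.** Each tree has cells of equal volume. A tree from $\Omega_{i_0}$ has at most $2^{dJ+dq2^{i_0}}$ cells. A tree from a kept tile of shell $i$ has at most $2^{dJ-2^i}$ cells, and each shell contributes at most $(4q)^d$ trees. By Lemma A.1 and the triangle inequality, replacing $F$ by $\hat F$ costs at most
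$$C\sqrt{2^{dJ}/n}\,\Big(2^{dq2^{i_0}/2}+\sum_{i\ge1}2^{-2^i/2}\Big)$$
in $\|\cdot\|_{\mathbb P}$. Hence the mean squared error at every point is at most $C'2^{dq2^{i_0}}h^{2s}$.

**Forest I: size.** A kept tile of shell $i$ contains an $\ell\in\mathbb N^d$. For it, $v\ge-J\mathbf 1$ and $S<0$, so $2^i\le\|v\|_\infty\le dJ$. The size is therefore at most $C\log(2+J2^{-i_0})$.

Take $\lambda_0\ge\max(C'^2,4^{dq})$, and let $i_0$ be the largest integer with $2^{dq2^{i_0}}\le\sqrt\lambda$. Then the error is at most $\lambda h^{2s}$ and $2^{i_0}\ge c\log\lambda$. This proves the upper bound of Theorem 3.1.

**Forest II.** Now $\kappa(\ell)=|\ell|$, so Lemma A.2 gives
$$\Big|f(x)-E_{J+U}^{\otimes d}F-\sum_{\ell\in\Gamma}\Delta_\ell F\Big|\le C\sum_{|\ell|>sJ+\tau}2^{-|\ell|}\le CJ^{d-1}2^{-sJ-\tau}\le Ch^s.$$
Let $x\in Q$. The first term of Forest II has bounded total absolute weight, and its cells at $x$ have volume at least $2^{-dJ}$. By Lemmas A.1 and A.3, it estimates $E_{J+U}^{\otimes d}F$ within $Ch^s$.

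For $\ell\in\Gamma$, (3) allows $L_0=2^{-J-\tau}$ and gives
$$|\ell|-3|\mu|\le dJ-2\tau,\qquad |\ell|-|\mu|\le(2s+d)J/3.$$
Lemma A.3 then bounds the error of that term by $C(2^{-\tau}h^s+n^{-2/3})$. We have $|\Gamma|\le CJ^d\le C2^\tau$ and $h^s\ge n^{-1/2}$, so the total error is at most $Ch^s$.

The size is at most
$$C2^{dU}+C|\Gamma|\,2^{(s-d)J/3+\tau}\le CJ^{d^2(d+2)}+CJ^{2d}h^{-(s-d)/3}.$$
This proves the upper bounds of Theorems 3.2 and 3.3. ∎

### A.2. Lower Bounds in Theorems 3.1–3.3

In all lower bounds, $X$ is uniform, the noise is independent standard Gaussian, and $\mathcal R(\hat f)\le\epsilon^2$. Expectations include the randomness of the forest.

**Lemma A.4.** *For every $g$ with $\|g\|_s<\infty$,*
$$\mathbb E\int_Q(K^{\mathbf w}g-g)^2\le\epsilon^2\|g\|_s^2,\qquad \mathbb E\int_Q\|K^{\mathbf w}(x,\cdot)\|_2^2\,dx\le n\epsilon^2 .$$

Say that a point $z$ *sees* the window $(r,R]$ if, for some $t$ and some $j\ge2$, an endpoint of the $j$-th side of $B_t(z)$ lies at a distance in $(r,R]$ from $z_j$.

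**Lemma A.5.** *(i) $n(m\epsilon)^3\ge c$.*

*(ii) There is a constant $C_0$ with the following property. If $d\ge2$ and*
$$0<4r\le R\le1,\qquad R^s\ge C_0\epsilon,\qquad R^{s-1}\ge C_0\,n(m\epsilon)^3r^{d-1},$$
*then a uniform point of $Q$ sees $(r,R]$ with probability at least $2^{-d}/10$.*

Part (i) is the first claim of Theorem 3.2. With $\epsilon^2=\lambda h^{2s}$, it also gives the lower bound on $m^*$ there.

Now let $s\le d$ and $\epsilon^2=\lambda h^{2s}$, so that $n\epsilon^3=\lambda^{3/2}h^{s-d}$. Define
$$\vartheta=\frac{d-1}{s-1}\ge1,\qquad \Lambda=(Cm\lambda)^{3/(s-1)},\qquad \rho_0=1,\qquad \rho_{i+1}=\Lambda\rho_i^{\vartheta}.$$
If $C$ is large enough, every window $(h\rho_i,h\rho_{i+1}]$ with $h\rho_{i+1}\le1$ satisfies the conditions of (ii). These windows are disjoint, so any point sees at most $2dm$ of them. Taking expectations shows that there are at most $20d2^dm$ such windows. For $N=20d2^dm+1$ we must therefore have $h\rho_N>1$, that is,
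$$\log(1/h)<(1+\vartheta+\dots+\vartheta^{N-1})\log\Lambda .$$

If $s<d$, this gives $\log n\le e^{Cm}\log\lambda$. Together with $m\ge1$, it proves the lower bound of Theorem 3.1. If $s=d$, then $\vartheta=1$ and $\log n\le Cm\log(Cm\lambda)$, which proves the lower bound of Theorem 3.3. ∎

### A.3. Proof of Theorem 4.1

Let $x$ be uniform on $Q_0=[\frac14,\frac12]^d$. Given $L>0$, let $W_j$ be the sum of $w_t\chi(B_t(x))$ over those $t$ for which the $j$-th side of $B_t(x)$ is longer than $L$.

**Lemma A.6.** *In case (a), $\mathbb EW_j\le8\eta+C\sqrt m\,\epsilon/(\eta L)$ for all $\eta>0$. In case (b), $\mathbb EW_j\le4L+16ma/L+C\epsilon/a$ for all $0<a\le\frac14$.*

**Lower bounds.** Let $\epsilon^2=\lambda h^{2s}$, and suppose that $\mathbb EW_j\le1/(4d)$ for all $j$. By Lemma A.4, $\mathbb EK^{\mathbf w}1(x)\ge3/4$ for large $n$. So the nonnegative function $K^{\mathbf w}(x,\cdot)$ has expected mass at least $1/2$ on $x+[-L,L]^d$. Cauchy–Schwarz and Lemma A.4 give
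$$1/4\le CL^dn\epsilon^2=C\lambda(L/h)^d,$$
and hence $L\ge c_\lambda h$.

In case (a), Lemma A.6 with a small constant $\eta$ shows that the supposition holds for $L=C\sqrt m\,\epsilon$. Thus $m\ge c_\lambda h^{-2(s-1)}$.

In case (b), take $a=C'\epsilon$ and $L=C''m\epsilon$, with constants that make the last two terms in Lemma A.6 total at most $1/(8d)$. Then either $L>1/(32d)$ or the supposition holds. Either way $L\ge c_\lambda h$, so $m\ge c_\lambda h^{-(s-1)}$.

**Attainment for $s\le2$.** Average $m$ cubic grids of side $h$, shifted by $\zeta_t\mathbf 1$. Let $z(B)$ be the centre of $B$. By Lemma A.1 and Taylor's formula, for $x\in Q$,
$$F(B_t(x))=f(x)+\nabla f(x)\cdot\big(z(B_t(x))-x\big)+O(h^s),$$
and the stochastic error is $O(h^s)$. If the $\zeta_t$ are i.i.d. uniform on $[0,h]$, the offsets $z(B_t(x))-x$ are centred, and their mean is $O(h/\sqrt m)$ in $\|\cdot\|_{\mathbb P}$. If $\zeta_t=th/m$, each coordinate of their mean is at most $h/(2m)$ in absolute value. The stated sizes make these terms $O(h^s)$. ∎

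## B. Detailed Proof

### B.1. Proof of Lemma A.1

The formula
$$\bar g(\alpha,\beta)=\int_{[0,1]^d}g\big((\alpha_j+u_j(\beta_j-\alpha_j))_j\big)\,du$$
defines the extension. It is symmetric in each pair, equals $g(x)$ at $(x,x)$, and satisfies $\|\bar g\|_s\le C\|g\|_s$. Since $\bar p\ge1/b$, the product and quotient rules give the claims about $F$ and $1/\bar p$.

Let $N$ be the number of $X_i$ in $B$, and let $\nu=\mathbb EN\ge n|B|/b$. Put $Z=\sum_{X_i\in B}(Y_i-F(B))$. Then $\mathbb E[Z^2\mid N]\le2N$ and $\frac1n\sum_i\xi_B(X_i,Y_i)=Z/\nu$.

The error $\hat F(B)-F(B)$ equals $Z/N$ if $N>0$. Otherwise its modulus is at most $1$, and this event has probability at most $e^{-\nu}$. The first bound follows from $\mathbb E[N^{-1};N>0]\le2\,\mathbb E(N+1)^{-1}\le2/\nu$.

For the second bound, split at $N=\nu/2$ and use Chernoff's inequality. The squared norm is at most
$$\frac2{\nu^2}\,\mathbb E\Big[\frac{(N-\nu)^2}N;N>0\Big]+e^{-\nu}\le\frac2{\nu^2}\big(2+\nu^2e^{-\nu/8}\big)+e^{-\nu}\le\frac C{\nu^2}.\qquad∎$$

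### B.2. Proof of Lemma A.2

Let $\delta_zG=G(\cdot+z)-G$. Integrating derivatives along the increments gives
$$|\delta_{z_1}\cdots\delta_{z_i}G|\le C\|G\|_s\times\begin{cases}|z_1|\cdots|z_i|,&i\le k,\\ |z_1|\cdots|z_k|\,|z_{k+1}|^{s-k},&i=k+1.\end{cases}\tag{4}$$
For $\ell_j\ge1$, $\Delta_{\ell_j}$ is a difference in the pair $(\alpha_j,\beta_j)$ with an increment of length $2^{-\ell_j}$. For $\ell_j=0$, it is an evaluation.

Apply (4) to the $k+1$ largest positive $\ell_j$ in decreasing order, or to all positive ones if there are fewer. Each remaining coordinate costs a factor of at most $2$. This proves the bound on $\Delta_\ell F$.

The series converges absolutely because $\kappa(\ell)\ge|\ell|/d$. Its partial sums over cubes are $E_l^{\otimes d}F$, which tend to $F(x,x)=f(x)$. ∎

### B.3. Proof of Lemma A.3

This lemma concerns Section 5.2, so $s\ge d$. The length conditions ensure that no shifted cell containing a point of $Q$ is cut by the boundary.

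**Bias.** Work in one coordinate, and let $x\in[\alpha_0,\alpha_0+a)$ with $\alpha_0\in a\mathbb Z$. Then
$$A_{a,\nu a}G=\frac1\nu\sum_{i=0}^{\nu-1}G(\alpha_0-ia,\ \alpha_0-ia+\nu a).$$
Suppose $G$ is a polynomial of degree at most $k$. Since $\nu^{-1}\sum_{i<\nu}i^e$ is a polynomial in $\nu$ of degree $e$, the right side is a polynomial in $\nu$ of degree at most $k$. Its value at $\nu=1$ is $E_lG$. Lagrange interpolation from the nodes $\nu=rL/a$ gives $T_{a,L}G=E_lG$.

The rule $T_{a,L}-E_l$ has bounded total absolute weight and evaluates $G$ within $CL$ of $(x,x)$. For general $G$, Taylor's formula therefore gives
$$|(T_{a,L}-E_l)G|\le CL^s\|G\|_s.$$
Replacing one tensor factor at a time proves the last claim of the lemma. It also gives $|\Delta_{\ell,\mu}F-\Delta_\ell F|\le CL_0^s$.

**Remainder.** Put $L_j=2^{\mu_j-\ell_j}$ and $V=\prod_jL_j=2^{|\mu|-|\ell|}$. Every cell used at $x$ has its $j$-th side length in $[L_j,(k+1)L_j]$. By Lemma A.1,
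$$\Big\|\Delta_{\ell,\mu}(\hat F-F)-\frac1n\sum_i\Delta_{\ell,\mu}\xi(X_i,Y_i)\Big\|_{\mathbb P}\le\frac C{nV}.$$

**Linear term.** Again work in one coordinate, with $L=2^\mu a$. Fix $y$ and apply $\Delta_{l,\mu}$ to the function $I\mapsto\mathbf 1\{y\in I\}G(I)/|I|$. The result vanishes if $|y-x|>(k+1)L$.

We claim that it equals $2^{-\mu}L^{-1}$ times a combination of values $G(I)$ and quotients $(G(I)-G(I-a))/a$, whose coefficients do not depend on $G$ and have absolute sum at most $C$. This is immediate for $\mu=0$. For $\mu\ge1$, write
$$\Delta_{l,\mu}=\sum_r\varphi_r(2^{-\mu})\,(A_{a,rL}-A_{2a,rL})+\sum_r\big(\varphi_r(2^{-\mu})-\varphi_r(2^{1-\mu})\big)A_{2a,rL}.$$
The second sum has total absolute weight at most $C2^{-\mu}$, as required.

In the first sum, $A_{a,rL}-A_{2a,rL}$ gives alternating weights $\pm1/(r2^\mu)$ to $r2^\mu$ consecutive shifts of an interval. The shifts that contain $y$ are also consecutive. Pairing neighbours leaves at most one single value and at most $r2^\mu/2$ differences. Each difference is $a$ times a quotient, and $r2^\mu a\le1$. This proves the claim.

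Apply the claim in every coordinate to $\Phi=(Y-F)/\bar p$, for which $\|\Phi\|_s\le C(1+|Y|)$. Because $s\ge d$, (4) bounds all mixed difference quotients of order at most $d$. Hence
$$|\Delta_{\ell,\mu}\xi(X,Y)|\le C(1+|Y|)\,2^{-|\mu|}/V,$$
and the left side vanishes unless $X$ lies in a fixed box of volume $CV$. This variable is centred, and its variance is at most $C2^{-2|\mu|}/V=C2^{|\ell|-3|\mu|}$. Adding the three contributions proves the lemma. ∎

### B.4. Proof of Lemma A.4

Condition on the forest and write $\hat f(x)=\sum_i\omega_i(x)Y_i$. For a box of volume $v$, we have $n\,\mathbb E[1/(1+\mathrm{Bin}(n-1,v))]=(1-(1-v)^n)/v$. Consequently,
$$n\,\mathbb E[\omega_1(x)\mid X_1=y]=K^{\mathbf w}(x,y).$$
Thus $\hat f(x)$ has conditional mean $K^{\mathbf w}f(x)$. The first bound follows from Jensen's inequality with $f=g/\|g\|_s$.

For $f=0$, Jensen's inequality gives
$$\mathbb E\hat f(x)^2=n\,\mathbb E\omega_1(x)^2\ge\|K^{\mathbf w}(x,\cdot)\|_2^2/n,$$
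which yields the second bound. ∎

### B.5. Proof of Lemma A.5

We compare the kernel at two nearby points. The difference must detect a slope, although it is supported on a thin slab.

Let $0<R\le1$ and $0<a\le R/4$. Let $x$ be uniform on $Q_0=[\frac14,\frac12]^d$, and put $x'=x+ae_1$. Both points lie in $Q$ and have density at most $4^d$. Define
$$H=K^{\mathbf w}(x',\cdot)-K^{\mathbf w}(x,\cdot),$$
extended by zero outside the unit cube. Each of the following three events has probability at least $0.9$.

**Event 1 (support).** Call a cell long if its first side exceeds $L=80ma$. On a line in direction $e_1$, the long cells of all trees together have at most $2m/L$ endpoints. With probability at least $1-8ma/L=0.9$, none of them lies in $[x_1,x_1+a]$.

In that case, each tree either has $B_t(x)=B_t(x')$ and contributes nothing to $H$, or has two cells neither of which is long. So $H$ is supported on $|y_1-x_1|\le81ma$.

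**Event 2 (norm).** By Lemma A.4 and Markov's inequality, $\|H\|_2\le C\sqrt n\,\epsilon$.

**Event 3 (slope).** Fix an even function $\psi\in C_c^\infty(-1,1)$ with $|\psi|\le1$, $\psi=1$ on $[-\frac14,\frac14]$ and $\int_0^1\psi=0$. Put
$$g(u)=u_1\prod_j\psi(u_j),\qquad f_x(y)=R^sg\big((y-x)/R\big).$$
Then $f_x(x')-f_x(x)=aR^{s-1}$.

The function $f_x$ depends on $x$, so we expand it in functions that do not. Write $g(u)=\int\hat g(\omega)e^{\mathrm i\omega\cdot u}d\omega$ and $\phi_\omega(y)=e^{\mathrm i\omega\cdot y/R}$. For $z\in\{x,x'\}$,
$$|(K^{\mathbf w}f_x-f_x)(z)|\le R^s\int|\hat g(\omega)|\,|(K^{\mathbf w}\phi_\omega-\phi_\omega)(z)|\,d\omega .$$
The real and imaginary parts of $\phi_\omega$ have $\|\cdot\|_s\le CR^{-s}(1+|\omega|)^s$, and $\hat g$ decays rapidly. By Minkowski's inequality and Lemma A.4, the left side has $\|\cdot\|_{\mathbb P}\le C\epsilon$. So with probability at least $0.9$,
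$$\Big|\int Hf_x-aR^{s-1}\Big|\le C_1\epsilon,$$
where $C_1$ depends on neither $a$ nor $R$.

Choose $a=2C_1\epsilon R^{1-s}$, which is admissible when $R^s\ge8C_1\epsilon$. On Event 3,
$$\frac a2\le\int H(y)\,(y_1-x_1)\prod_j\psi\Big(\frac{y_j-x_j}R\Big)dy.\tag{5}$$

**Part (i).** The claim is trivial if $8C_1\epsilon>1$. Otherwise take $R=1$. On the three events, Cauchy–Schwarz bounds the right side of (5) by $C\sqrt n\,\epsilon\,(ma)^{3/2}$. Hence $1\le Cn\epsilon^2m^3a\le Cn(m\epsilon)^3$.

**Part (ii).** Suppose the conclusion fails. Then each of $x$ and $x'$ sees $(r,R]$ with probability less than $0.1$. With positive probability, the three events hold and neither point sees the window. Fix such an outcome.

For each $j\ge2$, with the other variables fixed, $H$ is constant in $y_j$ on $x_j+(r,R)$ and on $x_j-(r,R)$. Since $r\le R/4$, we have $\psi(u/R)=1$ for $|u|\le r$ and $\int_r^R\psi(u/R)\,du=-r$. The integral in (5) is therefore unchanged if, for each $j\ge2$ in turn, we replace its $\psi$ factor by
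$$\mathbf 1\{|y_j-x_j|\le r\}-\mathbf 1\{r<|y_j-x_j|\le2r\}.$$
The integrand is now supported on a set of volume at most $Cma\,r^{d-1}$. Cauchy–Schwarz gives
$$a/2\le C\sqrt n\,\epsilon\,(ma)^{3/2}r^{(d-1)/2}.$$
Substituting the value of $a$ yields $R^{s-1}\le C_2\,n(m\epsilon)^3r^{d-1}$. This contradicts the hypothesis once $C_0>\max(8C_1,C_2)$. ∎

### B.6. Proof of Lemma A.6

Fix $j$, and call a cell long if its $j$-th side exceeds $L$. Let $z_j(B)$ be the $j$-th coordinate of the centre of $B$, and put
$$g_t(x)=\chi(B_t(x))\big(z_j(B_t(x))-x_j\big),\qquad D=\sum_tw_tg_t .$$
Then $D(x)=K^{\mathbf w}[y_j](x)-x_jK^{\mathbf w}1(x)$, so Lemma A.4 gives $\mathbb E\int_QD^2\le4\epsilon^2$.

**Case (a).** Given $x$, the $g_t(x)$ are i.i.d. As noted after (1), this implies $\mathbb ED(x)^2\ge\mathbb Eg_1(x)^2/m$. Thus $\mathbb E|g_1(x)|\le C\sqrt m\,\epsilon$.

A line in direction $e_j$ meets at most $1/L$ long cells of the first tree. So the probability that $B_1(x)$ is long and $|z_j(B_1(x))-x_j|\le\eta L$ is at most $8\eta$. If $B_1(x)$ is long and this inequality fails, then $\chi(B_1(x))\le|g_1(x)|/(\eta L)$. Adding the two contributions proves the bound.

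**Case (b).** Split $D=D^{\rm long}+D^{\rm short}$ according to the type of cell. Let $x'=x+ae_j$ and $\delta=D^{\rm short}(x')-D^{\rm short}(x)$.

Along direction $e_j$, each $g_t$ has slope in $[-1,0]$ within a cell. It is nonnegative at the left end of the cell and nonpositive at the right end. Since the weights are convex, $D^{\rm short}$ has slope at least $-1$ and jumps only upward. Hence $\delta\ge-a$.

Also $|D^{\rm short}|\le L/2$. Integrating $\delta$ over $x_j\in[\frac14,\frac12]$ leaves only two end intervals of length $a$, so $\mathbb E\delta\le4aL$.

Let $\mathcal G$ be the event that no long cell on the line has an endpoint in $[x_j,x_j+a]$. As in B.5, $\mathbb P(\mathcal G^c)\le8ma/L$. On $\mathcal G$ we have $D^{\rm long}(x')-D^{\rm long}(x)=-aW_j$. Therefore
$$a\,\mathbb E[W_j;\mathcal G]=\mathbb E[\delta;\mathcal G]-\mathbb E[D(x')-D(x);\mathcal G]\le4aL+a\,\mathbb P(\mathcal G^c)+C\epsilon .$$
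Divide by $a$ and add $\mathbb E[W_j;\mathcal G^c]\le\mathbb P(\mathcal G^c)$. ∎

## C. Related Work

**Forest size.** The closest results are those of Arlot and Genuer (2014), Mourtada et al. (2020) and Cattaneo et al. (2023). Their risk bounds contain a Monte Carlo term of order $h^2/m$, which leads to $m\asymp h^{-2(s-1)}$. The attainment in Theorem 4.1(a) is essentially theirs. What is new in that part is necessity for every partition law.

**Other tree ensembles.** O'Reilly and Tran (2021) and Hang et al. (2019) analyse i.i.d. oblique partitions. Y. Zhang et al. (2024) reach higher smoothness by fitting polynomials in the leaves, which is outside the class considered here. Vu and Watson (2026) also work with mixtures of leaf-averaging projections. They study infinite forests and note an additive cost of order $1/m$ for finite ones.

**Borrowed tools.** The weighted-kernel formulation and identity (1) follow X. Zhang et al. (2025), who treat clustering with nonnegative weights and given partitions. Signed sums of anisotropic grids are the combination technique of Griebel et al. (1992), used for regression by Garcke and Hegland (2009). Adapting the index set to the smoothness class goes back at least to Griebel and Knapek (2000). The rule $A_{a,L}$ and the attainment in Theorem 4.1(b) are versions of the averaged shifted histogram of Scott (1985). Extrapolation over cell widths was used for forests by Cattaneo et al. (2023).

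To our knowledge, three steps are new: the Whitney grouping that leaves $\log\log n$ grids, the variance reduction by the factor $2^{-3|\mu|}$ in Lemma A.3, and the lower bounds of Lemmas A.5 and A.6.
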